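# Joint Estimation of Very Sparse Multilayer Networks via Rooted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of a multiplex network are usually thought to help one another by improving the estimated vertex labels. We ask how much they help when they may be too sparse for labels to be estimated. We consider $L$ layers on $n$ vertices with known sparsity levels $\rho_\ell$. Their graphons are positive and piecewise constant on a common grid of $k$ equal bins, with $k$ and $L$ fixed. If the bins have distinct degrees in the densest layer and edge probabilities are at most $1/4$, we show that the local minimax mean integrated squared error of layer $\ell$ is of order $\min\{1,(n^2\rho_\ell\kappa^2)^{-1}\}$, uniformly in the sparsity levels. The factor $\kappa^{-2}$ is the price of the missing labels, and it is the same for every layer. For almost every set of graphons, $\kappa$ is the $k$th largest weight of a rooted tree whose edges are coloured by layers, where an edge of colour $\ell$ contributes the factor $\min(n\rho_\ell,1)$. Layers that are individually inestimable can therefore be jointly estimable, and $\omega(n^{2/3})$ edges per layer generically suffice when $L\ge k-1$. We also find the generic rate when an additional denser layer sees only a coarser grid. Finally, the same count of trees bounds the attainable resolution for Lipschitz graphons with increasing degrees when all average degrees vanish polynomially.

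*Keywords:* multiplex network, network histogram, sparse networks, local minimax risk, method of moments, rooted trees

*Math Subject Classification:* 05C80, 62C20, 62G05

## 1. Introduction

This paper determines how accurately a multilayer network histogram with a fixed number of bins can be estimated when its layers have different orders of sparsity. We work with the scaled set of graphons of Song and Olhede [1], in which the layers share their latent variables and each has its own graphon and sparsity level. Their estimator, which extends the network histogram [2], groups the vertices jointly and then averages each layer over blocks. Its error is bounded under oracle labels, and the bound tends to zero whenever the expected number of edges diverges.

That bound therefore reaches well below average degree one. Such layers occur in practice. In the village network [3] analysed in [1], the Temple company layer has 55 edges on 231 households, and it is estimated with labels that come largely from the denser layers. If all layers have vanishing average degree, however, almost every vertex is isolated and there are no labels to share. A similar difficulty arises when a denser layer fails to separate groups that matter in a sparse one. We ask whether the layers can still help one another, and by how much.

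Existing results do not answer this question. Worst-case rates for one layer are known [4, 5], but the worst-case normalized risk does not vanish at bounded average degree [5, Proposition 3.4]. When the average degree grows faster than $\log n$, blockmodel parameters can be estimated as well as if the labels were known [6]. Multilayer blockmodel theory has concentrated on recovering communities and on estimates built from them [7, 8, 9].

The closest work uses moments. For one layer, Bickel, Chen and Levina [10] obtain $\sqrt n$-consistent blockmodel estimates from counts of acyclic subgraphs. They require nondegeneracy conditions and an average degree that is bounded below and $o(\sqrt n)$. Celisse, Daudin and Pierre [11] prove identifiability when the blocks have distinct degrees. Under that assumption, the graph pencil method of Gunderson, Bravo-Hermsdorff and Orbanz [12] recovers a $k$-block model explicitly from stars and bistars with up to $2k-1$ edges. It is classical that very sparse random graphs consist of small trees [13], and the information carried by tree densities is studied in [14, 15]. These works do not give the optimal error, or the sparsity at which estimation becomes possible.

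We obtain both, for graphons that are positive and piecewise constant on a fixed grid of $k$ equal bins with distinct degrees in the densest layer. The local minimax risk of each layer is its known-label risk multiplied by a single factor $\kappa^{-2}$, up to constants and truncation at one (Theorem 1). For almost every set of graphons, $\kappa$ is found by listing the rooted edge-coloured trees in order of weight and stopping at the $k$th (Theorem 2).

The result improves on star-based estimation even for one layer. With $k=17$, the largest stars used in [12] do not occur in a network with $o(n^{32/33})$ edges, whereas we show that $\omega(n^{8/9})$ edges are generically necessary and sufficient. With 16 generic layers of equal sparsity, the threshold falls to $n^{2/3}$. We further show that a denser layer with only $r$ bins generically acts by dividing $k$ by $r$ and multiplying $L$ by $r$ (Theorem 3). We also derive a lower bound for Lipschitz graphons with increasing degrees (Theorem 4).

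Section 2 gives the model and the loss. Section 3 introduces the trees and the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2. Background

We write $[n]=\{1,\dots,n\}$. The inner product and norm of $L^2$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and $(u\otimes u)(x,y)=u(x)u(y)$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The integers $k\ge2$ and $L\ge1$ are fixed.

### 2.1 Scaled Set of Graphons

Let $\mathbf f=(f^{(1)},\dots,f^{(L)})$ consist of symmetric non-negative functions on $[0,1]^2$, each with integral one. Following [1], draw $\xi_1,\dots,\xi_n$ independently from $U(0,1)$. Given these variables, draw independent edges

$$A^{(\ell)}_{ij}=A^{(\ell)}_{ji}\sim\mathrm{Bernoulli}\{\rho_\ell f^{(\ell)}(\xi_i,\xi_j)\},\qquad i<j,\quad \ell\in[L].$$

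The law of the adjacency matrices is $P_{\mathbf f}$. The sparsity levels $\rho_1\ge\dots\ge\rho_L>0$ may depend on $n$ and are treated as known. We put

$$d_\ell=\min(n\rho_\ell,1),\qquad \bar\rho=L^{-1}\sum_\ell\rho_\ell .$$

The integral operator with kernel $f^{(\ell)}$ is $\mathcal K_\ell$, and $\lambda_\ell=\mathcal K_\ell1$ is the degree function of layer $\ell$.

### 2.2 Histograms and Their Risk

Divide $[0,1]$ into $k$ equal intervals, called bins. Let $\mathcal S_k$ be the $k$-dimensional space of functions that are constant on each bin. Let $\mathcal H_k$ be the set of all $\mathbf f$ whose layers are positive and constant on each product of two bins, and let $B^{(\ell)}$ be the $k\times k$ matrix of heights of layer $\ell$. The set $\mathcal H_k$ is open in an affine space, and "almost every" refers to Lebesgue measure on that space.

For a measure-preserving bijection $\sigma$ of $[0,1]$, let $g^\sigma(x,y)=g(\sigma(x),\sigma(y))$, and set $\delta(g,f)=\inf_\sigma\|g^\sigma-f\|_2$. For $\mathbf f\in\mathcal H_k$ and a fixed radius $\eta>0$, let $\mathcal U_\eta$ be the set of $\mathbf g\in\mathcal H_k$ whose heights are all within $\eta$ of those of $\mathbf f$. The local minimax risks are

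$$R_\ell=\inf_{\hat f}\sup_{\mathbf g\in\mathcal U_\eta}\mathbb E_{\mathbf g}\,\delta^2(\hat f,g^{(\ell)}),\qquad
R_{\rm W}=\inf_{\hat{\mathbf f}}\sup_{\mathbf g\in\mathcal U_\eta}\mathbb E_{\mathbf g}\inf_\sigma\sum_{\ell}\frac{\rho_\ell}{L\bar\rho}\big\|(\hat f^{(\ell)})^\sigma-g^{(\ell)}\big\|_2^2 .$$

The estimators may use all layers. The second loss is the weighted mean integrated squared error of [1]. If the bin of every vertex were revealed, the risk of layer $\ell$ would have the parametric order $\min\{1,(n^2\rho_\ell)^{-1}\}$.

## 3. Method

### 3.1 Rooted Trees and Their Weights

All trees are finite and are counted up to isomorphism. Each edge $e$ has a colour $\ell(e)\in[L]$, and $|F|$ is the number of edges of a tree $F$. The *weight* and the *density* of $F$ are

$$d_F=\prod_{e}d_{\ell(e)},\qquad t(F,\mathbf f)=\int\prod_{e=\{p,q\}}f^{(\ell(e))}(x_p,x_q)\prod_{p}dx_p .$$

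For a rooted tree $T$, let $v_T(x)$ be the same integral with the root variable held at $x$.

We use the standard gluing operations [16]. The one-vertex tree $\bullet$ has weight one. The product $ST$ identifies the roots of $S$ and $T$. The planted tree $[S]_\ell$ joins a new root to the root of $S$ by an edge of colour $\ell$. Then

$$v_\bullet=1,\qquad v_{ST}=v_Sv_T,\qquad v_{[S]_\ell}=\mathcal K_\ell v_S .$$

**Definition 1 (Spanning weight).** Let $\mathbf f\in\mathcal H_k$, and suppose that $\lambda_1$ takes $k$ distinct values. The spanning weight $\kappa$ is the largest $\tau$ such that the functions $v_T$ with $d_T\ge\tau$ span $\mathcal S_k$.

The stars of colour 1 with $0,\dots,k-1$ edges, rooted at their centres, give the basis $1,\lambda_1,\dots,\lambda_1^{k-1}$. If $d_1<1$, only finitely many trees have weight at least $d_1^{k-1}$. Hence $\kappa$ is well defined, and

$$d_1^{k-1}\le\kappa\le1. \tag{1}$$

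### 3.2 Tree Pencil Histogram

The estimator is a matrix pencil in the manner of [12], with the stars replaced by the heaviest available basis of trees. For a tree $F$ with $m$ edges, let $\rho_F=\prod_e\rho_{\ell(e)}$ and

$$\hat t(F)=\frac{1}{n(n-1)\cdots(n-m)\,\rho_F}\sum_{\phi}\ \prod_{e=\{p,q\}}A^{(\ell(e))}_{\phi(p)\phi(q)},$$

where $\phi$ ranges over the injections from the vertices of $F$ into $[n]$. Roots are ignored in this count.

**Algorithm 1 (Tree pencil histogram).**

1. Choose rooted trees $T_1=\bullet,T_2,\dots,T_k$ of weight at least $\kappa$ whose functions form a basis of $\mathcal S_k$. If $d_1=1$, take the stars of colour 1.
2. Form the symmetric $k\times k$ matrices
$$\hat G_{ij}=\hat t(T_iT_j),\qquad \hat D_{ij}=\hat t(T_iT_j[\bullet]_1),\qquad \hat H^{(\ell)}_{ij}=\hat t(T_i[T_j]_\ell).$$
3. Compute eigenvectors $x_1,\dots,x_k$ of $\hat G^{-1}\hat D$, in increasing order of eigenvalue.
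4. Return the histograms with heights
$$\hat B^{(\ell)}_{ab}=\frac{x_a^{\mathrm T}\hat H^{(\ell)}x_b}{(\hat Gx_a)_1(\hat Gx_b)_1}, \tag{2}$$
truncated to $[0,k^2]$. If the eigenvalues are not real and distinct, or if a step is undefined, return the constant 1.

The algorithm assigns no vertex to a group, and its running time is polynomial in $n$. In general, the trees in Step 1 are chosen at the centre $\mathbf f$ of the neighbourhood. Theorem 2 shows that for almost every $\mathbf f$ they can be chosen from the sparsity levels alone.

## 4. Theoretical study

### 4.1 Main Results

**Condition 1.** The set $\mathbf f$ belongs to $\mathcal H_k$, and

i) the degree function $\lambda_1$ of the densest layer takes $k$ distinct values;

ii) $\rho_\ell\|f^{(\ell)}\|_\infty\le1/4$ for every $\ell\in[L]$.

Part i) holds for almost every $\mathbf f$. Part ii) only keeps edge probabilities away from one. The sparsity levels need not be bounded below or be comparable.

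**Theorem 1 (Local minimax risk).** *Assume Condition 1. There is $\eta_0>0$, depending only on $\mathbf f$, such that for $0<\eta\le\eta_0$, $n\ge n_0$ and $\ell\in[L]$,*

$$R_\ell\asymp\min\Big\{1,\frac1{n^2\rho_\ell\,\kappa^2}\Big\},\qquad R_{\rm W}\asymp\min\Big\{1,\frac1{n^2\bar\rho\,\kappa^2}\Big\}. \tag{3}$$

*The implied constants and $n_0$ depend only on $\mathbf f$ and $\eta$. Algorithm 1 attains all the upper bounds simultaneously.*

The square in (3) arises from the two ends of an edge. Let $u\in\mathcal S_k$ be orthogonal to every $v_T$ with $d_T>\kappa$, and add a multiple of $u\otimes u$ to layer $\ell$. This changes the density of a tree only if some edge of colour $\ell$ carries a tree of weight at most $\kappa$ at *each* end. When $n\rho_1\le1$, any fixed tree of this kind has $O(n^2\rho_\ell\kappa^2)$ expected copies.

If $n\rho_1$ is bounded below, then $\kappa\asymp1$ by (1), and every layer has its known-label rate. Bounded average degree in the densest layer is therefore enough.

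To evaluate $\kappa$, let $d_{(k)}$ be the $k$th largest of the weights $d_T$, counted with multiplicity over rooted trees. This number depends only on $k$ and $d_1,\dots,d_L$, and it equals one if $d_1=1$.

**Theorem 2 (Generic spanning weight).** *Under Condition 1 i), $\kappa\le d_{(k)}$. There is a null subset of $\mathcal H_k$, depending only on $k$ and $L$, outside which Condition 1 i) holds and*

$$\kappa=d_{(k)}$$

*for all $n$ and all sparsity levels. Outside this set, if $d_1<1$, the $k$ heaviest rooted trees give a basis of $\mathcal S_k$, however ties are broken.*

The difficulty in Theorem 2 is that the operators $\mathcal K_\ell$ are self-adjoint, which imposes many identities on the tree functions. We show that these identities force no linear dependence. A result of similar flavour for words in generic matrices is given in [17].

Let $N_L(s)$ be the number of rooted trees with at most $s$ edges in $L$ colours, and put

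$$s(k,L)=\min\{s:N_L(s)\ge k\}.$$

**Corollary 1 (Layers of comparable sparsity).** *Suppose that $\rho_\ell\asymp\rho$ for all $\ell$ and that $n\rho\le1$. Let $s=s(k,L)$. For almost every $\mathbf f\in\mathcal H_k$, small fixed $\eta$ and large $n$,*

$$R_\ell\asymp R_{\rm W}\asymp\min\Big\{1,\frac1{n(n\rho)^{2s+1}}\Big\}.$$

*These risks tend to zero if and only if $n^2\rho=\omega(n^{2s/(2s+1)})$. Moreover, $s\le\lceil\log k/\log(L+1)\rceil$, and $s=1$ exactly when $k\le L+1$.*

A rooted tree is a multiset of planted trees. The numbers $\nu_j$ of rooted trees with exactly $j$ edges therefore satisfy $\sum_j\nu_jx^j=\prod_{j\ge0}(1-x^{j+1})^{-L\nu_j}$, which gives Table 1.

**Table 1.** The number $N_L(s)$ of bins that can generically be resolved just above each threshold.

| Expected edges per layer | $L=1$ | $L=2$ | $L=3$ | $L=12$ |
|---|---|---|---|---|
| $\omega(n^{2/3})$ | 2 | 3 | 4 | 13 |
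| $\omega(n^{4/5})$ | 4 | 10 | 19 | 235 |
| $\omega(n^{6/7})$ | 8 | 36 | 101 | 4991 |
| $\omega(n^{8/9})$ | 17 | 143 | 596 | 117068 |

### 4.2 Homogeneous Layers

Under oracle labels, the error bound improves when all layers have the same graphon [1, Theorem 2]. Without labels, identical layers supply no new tree functions.

**Corollary 2 (Homogeneous layers).** *Let $\mathbf f=(f,\dots,f)\in\mathcal H_k$ satisfy Condition 1 ii), and restrict $\mathcal U_\eta$ to sets with identical layers. For almost every $f$, small fixed $\eta$ and large $n$, the local minimax risk for the common graphon is of order*

$$\min\big\{1,\ (n^2\rho_1d_1^{\,2s(k,1)})^{-1}\big\}.$$

This is the risk of the densest layer alone. Suppose that the sparsity levels are comparable, that $n\rho_1\to0$, and that $s(k,L)<s(k,1)$. Then generic distinct layers become estimable with polynomially fewer edges than identical ones, even when homogeneity is known.

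### 4.3 A Denser Layer on a Coarser Grid

We next add a layer that has enough edges but does not separate all the bins.

**Condition 2.** A further layer $\ell=0$ is drawn from the same latent variables, with a fixed graphon $f^{(0)}$ and $n\rho_0\ge1$. For some divisor $r$ of $k$, the function $f^{(0)}$ is constant on the products of $r$ equal intervals $J_1,\dots,J_r$ that partition $[0,1]$. Its degree function takes $r$ distinct values.

**Theorem 3 (Effect of a coarse layer).** *Assume Conditions 1 ii) and 2. Consider rooted trees in $rL$ colours, where $r$ of the colours have weight $d_\ell$ for each $\ell\in[L]$. Let $\kappa_r$ be the $(k/r)$th largest weight of such a tree. For almost every $\mathbf f\in\mathcal H_k$, small fixed $\eta$ and large $n$,*

$$R_\ell\asymp\min\{1,(n^2\rho_\ell\kappa_r^2)^{-1}\},\qquad\ell\in[L].$$

*The constants depend only on $\mathbf f$, $f^{(0)}$ and $\eta$.*

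For comparable sparsity levels, $s(k,L)$ is thus replaced by $s(k/r,rL)$. The rate does not depend on $\rho_0$. If $r=k$, any diverging number of edges in layer $\ell$ suffices. If $r<k$, then $\kappa_r\le d_1$, and layer 1 needs $\omega(n^{2/3})$ edges however dense layer 0 is.

### 4.4 Lipschitz Graphons

Suppose that there is no layer 0 and that $\rho_\ell=n^{-1-\gamma_\ell}$, with fixed exponents $0<\gamma_1\le\dots\le\gamma_L<1$. Define

$$k_\ell=\#\{\text{rooted trees }T:\ n^2\rho_\ell\,d_T^2\ge1\}.$$

This is a positive integer that does not depend on $n\ge2$. If no tree gives equality, Theorems 1 and 2 show that layer $\ell$ of a generic $k$-bin histogram is estimable exactly when $k\le k_\ell$. The same number bounds the resolution for smooth graphons under the monotone degree assumption of [18].

**Theorem 4 (Resolution limit).** *Take the sparsity levels above, and fix $\ell$ and $M\ge1$. Suppose that all layers of $\mathbf f$ take values in $[1/M,M]$, that $f^{(\ell)}$ is $M$-Lipschitz, and that $\lambda_\ell(x')-\lambda_\ell(x)\ge(x'-x)/M$ for $x<x'$. Then there is a scaled set $\mathbf g$, independent of $n$ and differing from $\mathbf f$ only in layer $\ell$, that satisfies these assumptions with $2M$ in place of $M$ and has*

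$$\mathrm{TV}(P_{\mathbf f},P_{\mathbf g})\to0,\qquad\delta(f^{(\ell)},g^{(\ell)})\ge\frac1{144M^3k_\ell}.$$

Every estimator therefore has mean integrated squared error at least of order $k_\ell^{-2}$ at $\mathbf f$ or at $\mathbf g$, for all large $n$. This is the order of the squared bias of a histogram with $k_\ell$ bins. In contrast, when all layers are Lipschitz, the oracle bound of [1, Theorem 1] tends to zero throughout this regime.

## 5. Examples

**Example 1 (A sparser layer helps a denser one).** Take $k=3$, $L=2$, $d_1=n^{-1/4}$ and $d_2=n^{-3/10}$, with generic graphons. Neither layer is estimable alone, because $nd_\ell^5\to0$. Jointly, the three largest weights are $1$, $d_1$ and $d_2$. Hence $R_1\asymp n^{-3/20}$ and $R_2\asymp n^{-1/10}$. The second layer holds a vanishing fraction of the edges, yet it makes the first estimable.

**Example 2 (Counting parameters gives the wrong threshold).** For $k=3$ and $L=1$, there are five free parameters and six trees with two to four edges. Nevertheless $s(3,1)=2$, so estimation is impossible until trees with five edges become numerous.

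**Example 3 (An exceptional point).** Let $L=1$ and $f=h\otimes h$, where $h\in\mathcal S_k$ has integral one and takes $k$ distinct positive values. Then $v_T$ is proportional to $h^j$, where $j$ is the degree of the root, so $\kappa=d_1^{k-1}$. Stars are optimal at this point, and the lower bound in (1) is attained. For $k\ge4$, the null set in Theorem 2 therefore cannot be dropped.

## 6. Discussion

A shared vertex set helps even when labels cannot be estimated. Each generic layer adds an edge colour, and so increases the number of rooted trees that occur often enough to be counted. In the histogram model studied here, this effect accounts for the whole gain from joint estimation, up to constants.

Those constants depend on $k$, on $L$ and on the conditioning of the tree basis. Table 1 therefore describes asymptotic thresholds and is not a bandwidth rule for small networks. We have not studied finite-sample performance. Theorem 4 is only a lower bound, and we do not know when its order is attained. Growing $k$ or $L$, and tied degrees beyond the setting of Theorem 3, also remain open.

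# Supplementary Material

## A. Notation

We prove Theorems 1–3 together. If there is no layer 0, set $r=1$ and $J_1=[0,1]$. The *class* of vertex $i$ is the index $c$ for which $\xi_i\in J_c$.

A *marked tree* has edge colours in $[L]$ and a mark in $[r]$ at each vertex. Its weight is defined as before. Its density and rooted function are defined by inserting the factor $\mathbb 1_{J_c}(x_p)$ for every vertex $p$ with mark $c$. When $r=1$, marks have no effect.

Write $[S]_{\ell,c}$ for the planted tree whose new root has mark $c$. A marked rooted tree with root mark $c$ factors uniquely, up to order, as $T=\prod_i[S_i]_{\ell_i,c}$. We call the $S_i$ its *branches*. Then

$$v_T=\mathbb 1_{J_c}\prod_i\mathcal K_{\ell_i}v_{S_i}. \tag{A.1}$$

Throughout the Supplementary Material, $\kappa$ is given by Definition 1 with marked trees. The function of an unmarked tree is the sum of the functions of its markings, so (1) still holds. We put

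$$\psi_\ell=\min\{1,(n^2\rho_\ell\kappa^2)^{-1}\},\qquad\Delta_F=t(F,\mathbf g)-t(F,\mathbf f).$$

Constants denoted by $C$ never depend on $n$ or on the sparsity levels.

We use the standard inequalities $\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and Le Cam's two-point bound [19, Chapter 2]. For the pseudometric $\delta$, the latter states that every estimator satisfies

$$\max_{\mathbf h\in\{\mathbf f,\mathbf g\}}\mathbb E_{\mathbf h}\delta^2(\hat f,h^{(\ell)})\ge\tfrac18\,\delta^2(f^{(\ell)},g^{(\ell)})\{1-\mathrm{TV}(P_{\mathbf f},P_{\mathbf g})\}. \tag{A.2}$$

## B. Proofs of the main results

### B.1 Proof of Theorem 1

We prove $R_\ell\asymp\psi_\ell$ with or without layer 0. Take $\eta_0$ at most half the smallest height of $\mathbf f$. All members of $\mathcal U_{\eta_0}$ then take values in $[1/M,M]$ for some $M=M(\mathbf f)\ge1$.

**Choice of trees.** If $d_1=1$, use the stars of colour 1. Otherwise, by (1), every marked tree of weight at least $\kappa$ has at most $k-1$ edges.

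Under Condition 2, each $\mathbb 1_{J_c}$ is a polynomial of degree at most $r-1$ in the degree function of layer 0. Multiplying by that function at a vertex amounts to attaching a leaf of colour 0, whose weight is $d_0=1$. Each marked tree function is therefore a linear combination of functions of unmarked trees of the same weight, with at most $r-1$ such leaves at each vertex.

From these unmarked trees, select a basis $T_1=\bullet,T_2,\dots,T_k$ at $\mathbf f$. Only finitely many bases can arise as the sparsity levels vary, so it suffices to find constants for each one.

**The population identity.** Consider a blockmodel with positive bin proportions $\pi$ and with the height matrices $B^{(\ell)}$ of some $\mathbf g$. Let $\Theta_\ell(\pi,\mathbf g)=(G,D,H^{(\ell)})$ be the matrices of Step 2 with the tree densities of this model in place of $\hat t$. In this model, let $V_{aj}$ be the value of $v_{T_j}$ on bin $a$, let $\Lambda$ be the diagonal matrix of layer-1 degrees, and let $\Pi=\mathrm{diag}(\pi)$. Then

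$$G=V^{\mathrm T}\Pi V,\qquad D=V^{\mathrm T}\Pi\Lambda V,\qquad H^{(\ell)}=V^{\mathrm T}\Pi B^{(\ell)}\Pi V .$$

Suppose that $V$ is invertible and that the degrees are distinct. Then $G^{-1}D=V^{-1}\Lambda V$, and the eigenvector belonging to bin $a$ is $x_a=\alpha_aV^{-1}e_a$ with $\alpha_a\ne0$. The first column of $V$ consists of ones, so

$$(Gx_a)_1=\alpha_a\pi_a,\qquad x_a^{\mathrm T}H^{(\ell)}x_b=\alpha_a\alpha_b\pi_a\pi_bB^{(\ell)}_{ab}.$$

Thus (2) returns $B^{(\ell)}$, with the bins sorted by degree, whatever the value of $\pi$.

Let $\pi^0$ be the uniform vector. At $\Theta_\ell(\pi^0,\mathbf f)$ the eigenvalues are real and simple, and the denominators in (2) are non-zero. The map defined by Steps 3 and 4 is therefore Lipschitz on a ball of some radius $2\zeta$ about this point. Decrease $\eta_0$ so that the following hold whenever $\|\pi-\pi^0\|_\infty\le\eta_0$ and $\mathbf g\in\mathcal U_{\eta_0}$: the vector $\pi$ is positive, $V$ is invertible, the degrees keep their strict order, and $\Theta_\ell(\pi,\mathbf g)$ is within $\zeta$ of the centre of the ball.

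**Upper bound.** Let $\tilde\pi$ be the empirical bin proportions, and let $\hat\Theta_\ell=(\hat G,\hat D,\hat H^{(\ell)})$. Let $F$ be a tree used in $\hat\Theta_\ell$, and let $E'$ be a non-empty set of its edges. We claim that

$$\prod_{e\in E'}n\rho_{\ell(e)}\ge n\rho_\ell\kappa^2 .$$

If $d_1<1$, the product is at least $d_F\ge d_\ell\kappa^2$, and $d_\ell=n\rho_\ell$. If $d_1=1$, then $\kappa=1$ and all edges have colour 1, except for at most one of colour $\ell$. The claim then follows from $n\rho_1\ge\max(1,n\rho_\ell)$.

Lemma C.1 now gives

$$\mathbb E_{\mathbf g}\|\hat\Theta_\ell-\Theta_\ell(\tilde\pi,\mathbf g)\|^2\le\frac{C}{n^2\rho_\ell\kappa^2}. \tag{B.1}$$

Consider the event that $\|\tilde\pi-\pi^0\|_\infty\le\eta_0$ and $\|\hat\Theta_\ell-\Theta_\ell(\tilde\pi,\mathbf g)\|\le\zeta$. On this event, $\hat B^{(\ell)}$ is within $C\|\hat\Theta_\ell-\Theta_\ell(\tilde\pi,\mathbf g)\|$ of the sorted true heights. By Hoeffding's inequality, Markov's inequality and (B.1), the complement has probability at most $C(n^2\rho_\ell\kappa^2)^{-1}$. All true and estimated heights lie in $[0,k^2]$. Hence $R_\ell\le C\psi_\ell$.

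The sorting permutation is the same for every layer. Summing the bounds with weights $\rho_\ell/(L\bar\rho)$ gives the upper bound for $R_{\rm W}$.

**Lower bound.** Let $\mathcal A$ be a set of layers whose smallest index is $\ell$. For Theorem 1, take $\mathcal A=\{\ell\}$. Define $\mathbf g$ by adding $\varepsilon\,u\otimes u$ to each layer in $\mathcal A$, where $0<\varepsilon\le\eta$ and

$$u\in\mathcal S_k,\qquad\int u=0,\qquad\|u\|_\infty=1 .$$

Then $\mathbf g\in\mathcal U_\eta$.

For every $\sigma$, the operators with kernels $(g^{(\ell)})^\sigma$ and $g^{(\ell)}$ are unitarily equivalent. The self-adjoint operator with kernel $(g^{(\ell)})^\sigma-f^{(\ell)}$ therefore has trace $\varepsilon\|u\|_2^2\ge\varepsilon/k$. Its rank is at most $2k$. Applying the Cauchy–Schwarz inequality to its eigenvalues gives

$$\delta^2(f^{(\ell)},g^{(\ell)})\ge\varepsilon^2/(2k^3). \tag{B.2}$$

Let $C_0$ be the constant of Lemma C.2, and put $C_2=4M^2C_0$. We show that $u$ can be chosen so that

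$$\mathrm{TV}(P_{\mathbf f},P_{\mathbf g})\le\tfrac14+C\varepsilon\,(n^2\rho_\ell\kappa^2)^{1/2}. \tag{B.3}$$

*Case 1: $\kappa=1$ or $d_1>1/C_2$.* By (1), $\kappa$ is bounded below by a constant. Take any admissible $u$ and reveal the latent variables. By Condition 1 ii), the Kullback–Leibler divergence is then at most $Cn^2\rho_\ell\varepsilon^2$. This gives (B.3).

*Case 2: $\kappa<1$ and $d_1\le1/C_2$.* Let $\mathcal T$ be the finite set of marked rooted trees of weight greater than $\kappa$. By the definition of $\kappa$, their functions do not span $\mathcal S_k$. Choose $u\in\mathcal S_k$ orthogonal to all of them, with $\|u\|_\infty=1$. The one-vertex trees belong to $\mathcal T$, so $\int u=0$.

The set $\mathcal T$ contains the branches of its members. By Lemma C.3, $\Delta_F=0$ unless $F$ consists of an edge with colour in $\mathcal A$ that joins two rooted trees $S,S'$ of weight at most $\kappa$. Each such $S$ satisfies

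$$C_2^{|S|}d_S\le C_2^{k-1}\kappa .$$

This is immediate if $|S|\le k-1$. Otherwise the left side is at most $(C_2d_1)^{|S|}\le(C_2d_1)^{k-1}$, and (1) applies.

Lemma C.3 also gives $|\Delta_F|\le(2M)^{|F|}\varepsilon$. Hence, for every $F$,

$$C_0^{|F|}d_F\Delta_F^2\le C_2^{2k-1}\varepsilon^2d_\ell\kappa^2 .$$

Since $C_0d_1^2\le1/4$, Lemma C.2 yields (B.3).

Now take $\varepsilon^2$ to be a sufficiently small constant multiple of $\psi_\ell$. Then $\varepsilon\le\eta$, and the total variation distance is at most $1/2$. Equations (A.2) and (B.2) give $R_\ell\ge\psi_\ell/C$. Finally, layer 1 has weight at least $1/L$ in the weighted loss, so $R_{\rm W}\ge R_1/L$. Since $\rho_1\asymp\bar\rho$, this completes the proof. ∎

### B.2 Proofs of Theorems 2 and 3

Since $\kappa_1=d_{(k)}$, Section B.1 reduces both theorems to a comparison of $\kappa$ with $\kappa_r$. If $d_1=1$, both equal one under Condition 1 i). Assume that $d_1<1$.

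Give each edge of a marked rooted tree the extended colour $(\ell,c')$, where $\ell$ is its colour and $c'$ is the mark of its endpoint farther from the root. For each root mark, this is a weight-preserving bijection onto the rooted trees in $rL$ colours.

Consequently, fewer than $k/r$ trees with root mark 1 have weight greater than $\kappa_r$. Functions of trees with other root marks vanish on $J_1$, which contains $k/r$ bins. The trees of weight greater than $\kappa_r$ therefore cannot span $\mathcal S_k$, and $\kappa\le\kappa_r$.

Let $\mathcal L$ consist of the $k/r$ heaviest trees for each root mark, with ties broken arbitrarily. The determinant of their $k$ functions is a polynomial in the entries of the symmetric matrices $B^{(1)},\dots,B^{(L)}$. By Lemma C.4, it is not the zero polynomial.

This polynomial is homogeneous in each $B^{(\ell)}$, and the positive layer-wise rescalings of $\mathcal H_k$ form an open set. It therefore does not vanish identically on $\mathcal H_k$, and its zero set there is null. Outside this zero set, $\kappa\ge\kappa_r$.

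A tree with $j$ edges has at least $j$ strictly heavier subtrees with the same root, one of each smaller size. All members of $\mathcal L$ thus have fewer than $k/r$ edges, so only finitely many lists $\mathcal L$ can occur. Remove all their zero sets, together with the null set on which Condition 1 i) fails. ∎

### B.3 Proofs of Corollaries 1 and 2

Let $s=s(k,L)$. At least $k$ rooted trees have at most $s$ edges, and fewer than $k$ have at most $s-1$ edges. Hence $d_L^s\le d_{(k)}\le d_1^s$. Theorems 1 and 2 then give the rate and the threshold in Corollary 1.

We have $\nu_0=1$ and $\nu_1=L$, so $N_L(1)=L+1$. For $j\ge2$, a tree with $j-1$ edges can be planted in $L$ ways, or given a new leaf of colour 1 at its root. All the resulting trees are distinct, so $\nu_j\ge(L+1)\nu_{j-1}$. It follows that $N_L(s)\ge(L+1)^s$, which gives the bound on $s$.

For Corollary 2, recolouring every edge with colour 1 leaves $v_T$ unchanged and does not decrease $d_T$. The spanning weight is therefore that of layer 1 alone. By Theorem 2, it equals $d_1^{s(k,1)}$ for almost every $f$. Theorem 1, applied to that layer, gives the upper bound. The lower bound is that of Section B.1 with $\mathcal A=[L]$, for which the alternative $\mathbf g$ is also homogeneous. ∎

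### B.4 Proof of Theorem 4

Write $K=k_\ell$ and $\gamma_T=\sum_e\gamma_{\ell(e)}$, so that $d_T=n^{-\gamma_T}$. The set $\mathcal T=\{T:2\gamma_T\le1-\gamma_\ell\}$ has $K$ members. It contains $\bullet$ and the branches of its members.

**Construction.** Divide $[0,1]$ into $2K$ equal intervals, and let $\varphi_j$ be the symmetric tent of height one on the $j$th. Consider the non-empty polytope of vectors $a\in[-1,1]^{2K}$ for which $u=\sum_ja_j\varphi_j$ is orthogonal to $v_T$ for all $T\in\mathcal T$. There are $K$ equality constraints, so a vertex of the polytope has at least $K$ coordinates equal to $\pm1$. At such a vertex, $u$ is $4K$-Lipschitz and

$$\int u=0,\qquad\|u\|_\infty\le1,\qquad\|u\|_2^2\ge1/6 .$$

Set $g^{(\ell)}=f^{(\ell)}+\varepsilon\,u\otimes u$ with $\varepsilon=1/(6MK)$, and leave the other layers unchanged. The perturbation is bounded by $1/(6M)$ and has Lipschitz constant at most $4\sqrt2K\varepsilon\le1/M$. It does not change $\lambda_\ell$. Thus $\mathbf g$ satisfies the assumptions with $2M$.

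**Separation.** Fix $\sigma$ and put $z=\|(g^{(\ell)})^\sigma-f^{(\ell)}\|_2$. Integrating out one variable gives $\|\lambda_\ell\circ\sigma-\lambda_\ell\|_2\le z$, so $\|\sigma-\mathrm{id}\|_2\le Mz$. The Lipschitz property then gives $\|(g^{(\ell)})^\sigma-g^{(\ell)}\|_2\le2\sqrt2M^2z$. Hence

$$\varepsilon/6\le\|g^{(\ell)}-f^{(\ell)}\|_2\le4M^2z ,$$

which is the stated bound on $\delta$.

**Total variation.** By Lemma C.3, $\Delta_F\ne0$ implies $\gamma_F>\gamma_\ell+(1-\gamma_\ell)=1$. The possible values of $\gamma_F$ form a discrete set, so in fact $\gamma_F\ge1+\beta$ for a fixed $\beta>0$. Also $|F|\le\gamma_F/\gamma_1$. For large $n$, therefore,

$$n\sup_FC_0^{|F|}d_F\Delta_F^2\le n\sup_{\gamma_F\ge1+\beta}(C/n)^{\gamma_F}\le n(C/n)^{1+\beta}\to0 .$$

Since $d_1\to0$, Lemma C.2 completes the proof. ∎

## C. Lemmas for Proofs of Main Results

The first lemma is the usual second-moment calculation for subgraph counts, as in [10], carried out conditionally on the bins.

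**Lemma C.1 (Tree counts).** *Let $\mathbf g\in\mathcal H_k$, and let $F$ be an unmarked tree with $m\ge1$ edges, possibly using colour 0. Let $\tilde t(F)$ be its density in the blockmodel with the heights of $\mathbf g$ and the empirical proportions $\tilde\pi$. For $n>m$,*

$$\mathbb E_{\mathbf g}\{\hat t(F)-\tilde t(F)\}^2\le\frac C{n^2}+\frac Cn\max_{E'}\prod_{e\in E'}\frac1{n\rho_{\ell(e)}},$$

*where $E'$ ranges over the non-empty edge sets of $F$, and $C$ depends only on $k$ and $m$.*

*Proof.* Condition on the bins of all vertices. The mean of $\hat t(F)$ is the average of a bounded function over injective maps into $[n]$. The quantity $\tilde t(F)$ is the average of the same function over all maps. They differ by at most $C/n$.

The summands indexed by $\phi$ and $\phi'$ are independent unless they share a variable $A^{(\ell)}_{ij}$. Let $E'$ be the set of edges whose variables under $\phi$ also occur under $\phi'$. The covariance is at most

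$$C\rho_F^2\Big/\prod_{e\in E'}\rho_{\ell(e)} .$$

Since $E'$ is a forest, it covers at least $|E'|+1$ vertices. At most $Cn^{2(m+1)-|E'|-1}$ pairs $(\phi,\phi')$ therefore give this set. Summing over $E'$ and dividing by the squared normalization proves the claim. ∎

In a sparse graphon model, absent edges carry information about the latent variables, so the likelihood does not factor over components. The next proof restores the factorization by embedding all layers in one Erdős–Rényi graph.

**Lemma C.2 (Total variation).** *Let $\mathbf f$ and $\mathbf g$ be scaled sets, not necessarily histograms, whose layers $1,\dots,L$ take values in $[1/M,M]$. If layer 0 is present, let it be the same under both and satisfy Condition 2. There is $C_0=C_0(M,L,r)\ge1$ such that, whenever $n\rho_1\le1/C_0$,*

$$\mathrm{TV}(P_{\mathbf f},P_{\mathbf g})\le C_0d_1^2+\Big(n\sup_FC_0^{|F|}d_F\Delta_F^2\Big)^{1/2}.$$

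*The supremum is over marked trees with at least one edge.*

*Proof.* Reveal the class of each vertex, which cannot decrease the distance. Layer 0 can be simulated from the classes, so we discard it. Put $q=2ML\rho_1$, $\mu=nq$ and $a_\ell=\rho_\ell/q$. We take $C_0$ large enough that $\mu\le1/2$.

*Step 1: at most one layer per pair.* Given the latent variables, let $p_1,\dots,p_L$ be the edge probabilities of a pair. Replace its law by the law that produces a single edge of colour $\ell$ with probability $p_\ell$, and no edge otherwise. The total variation distance between these two laws is

$$\sum_\ell p_\ell\Big\{1-\prod_{j\ne\ell}(1-p_j)\Big\}\le\Big(\sum_\ell p_\ell\Big)^2\le q^2/4 .$$

Making this replacement for all pairs, in both models, costs at most $\mu^2/4$.

*Step 2: an Erdős–Rényi skeleton.* The modified model can be generated as follows. Draw $\Gamma\sim G(n,q)$ independently of the latent variables. Independently give each edge $\{i,j\}$ of $\Gamma$ colour $\ell$ with probability $a_\ell f^{(\ell)}(\xi_i,\xi_j)$. Leave it blank with the remaining probability, which is at least $1/2$. Then erase the blank edges.

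Reveal $\Gamma$ as well. The joint law of $\Gamma$ and the classes is the same in both models. Given these, the colourings of different components of $\Gamma$ are independent. The probability that $\Gamma$ contains a cycle is at most $\sum_{j\ge3}\mu^j/(2j)\le\mu^2$.

*Step 3: one component.* Fix a tree component with $m\ge1$ edges, marked by the classes of its vertices. For a partial colouring $\chi$ of its edges, let $|\chi|$ be the number of coloured edges and let $a_\chi$ be the product of their factors $a_\ell$. Let $\bar t_{\mathbf f}(\chi)$ be the conditional mean, given the classes, of the product of the graphons over the coloured edges.

Expanding the factor $1-\sum_\ell a_\ell f^{(\ell)}$ on each blank edge shows that the probability of $\chi$ is

$$p_{\mathbf f}(\chi)=\sum_{\chi'\supseteq\chi}(-1)^{|\chi'|-|\chi|}a_{\chi'}\,\bar t_{\mathbf f}(\chi').$$

The sum is over the partial colourings that extend $\chi$, of which there are at most $(L+1)^m$. We also have $p_{\mathbf g}(\chi)\ge(2M)^{-m}a_\chi$ and $a_{\chi'}\le a_\chi$. By the Cauchy–Schwarz inequality,

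$$\mathrm{KL}(p_{\mathbf f},p_{\mathbf g})\le\sum_\chi\frac{\{p_{\mathbf f}(\chi)-p_{\mathbf g}(\chi)\}^2}{p_{\mathbf g}(\chi)}\le\{2M(L+1)\}^m\sum_\chi\sum_{\chi'\supseteq\chi}a_{\chi'}\{\bar t_{\mathbf f}(\chi')-\bar t_{\mathbf g}(\chi')\}^2 .$$

The coloured edges of $\chi'$ form at most $m$ vertex-disjoint marked trees $F$, and

$$\bar t_{\mathbf f}(\chi')=\prod_Fr^{|F|+1}t(F,\mathbf f).$$

Each factor lies in $[0,M^{|F|}]$. The difference in braces is therefore at most $M^mr^{m+1}\sum_F|\Delta_F|$ in absolute value. For each of these trees, $a_{\chi'}\le d_F\mu^{-|F|}$. Finally, there are $(2L+1)^m$ pairs $(\chi,\chi')$. Hence, for some $C_1=C_1(M,L,r)\ge1$,

$$\mathrm{KL}(p_{\mathbf f},p_{\mathbf g})\le C_1^m\max_{1\le|F|\le m}\mu^{-|F|}d_F\Delta_F^2 .$$

*Step 4: summing over components.* By Cayley's formula, the expected number of tree components with $m$ edges is at most

$$\binom n{m+1}(m+1)^{m-1}q^m\le n(e\mu)^m .$$

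Take $C_0$ large enough that $2eC_1\mu\le1$. For $|F|\le m$, we then have

$$(eC_1\mu)^m\mu^{-|F|}\le2^{-m}(2eC_1)^{|F|}.$$

The expected sum of the divergences over all tree components is thus at most

$$n\sup_F(2eC_1)^{|F|}d_F\Delta_F^2 .$$

When $\Gamma$ is a forest, the sum over components is the conditional divergence of the whole colouring. Apply $\mathrm{TV}\le\sqrt{\mathrm{KL}}$ conditionally, and then Jensen's inequality. The errors from Steps 1 and 2 total at most $2\mu^2=8M^2L^2d_1^2$, so the result follows for large enough $C_0$. ∎

**Lemma C.3 (Invisible perturbations).** *Let $\mathcal T$ be a set of marked rooted trees that contains the branches of its members. Let $u$ satisfy $\|u\|_\infty\le1$ and be orthogonal to the functions $v_T$ of $\mathbf f$ for all $T\in\mathcal T$. Obtain $\mathbf g$ by adding $\varepsilon\,u\otimes u$ to each layer in $\mathcal A\subseteq[L]$.*

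*Then $\Delta_F=0$ unless $F$ has an edge with colour in $\mathcal A$ whose removal leaves two trees, rooted at its endpoints, that both lie outside $\mathcal T$. If $\mathbf f$ and $\mathbf g$ are bounded by $M\ge1$, then $|\Delta_F|\le(2M)^{|F|}\varepsilon$ for every $F$.*

*Proof.* For $0\le z\le\varepsilon$, let $\mathbf f_z$ be obtained by adding $z\,u\otimes u$ to the layers in $\mathcal A$, and let $v_T^z$ denote its tree functions. A perturbed operator sends $v$ to $\mathcal K_\ell v+z\langle u,v\rangle u$. By (A.1) and induction on $|T|$, we have $v^z_T=v_T$ for every $T\in\mathcal T$. In particular, $\langle u,v^z_T\rangle=0$ for these trees.

Let $S_e$ and $S_e'$ be the two rooted trees left by removing an edge $e$. Differentiating the product that defines the density gives

$$\frac{d}{dz}t(F,\mathbf f_z)=\sum_{e:\,\ell(e)\in\mathcal A}\langle u,v^z_{S_e}\rangle\langle u,v^z_{S'_e}\rangle .$$

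A term vanishes if either of its trees belongs to $\mathcal T$. Each term is at most $M^{|F|}$ in absolute value, and there are at most $|F|\le2^{|F|}$ terms. Integrating over $z$ proves both statements. ∎

**Lemma C.4 (Independence of the heaviest trees).** *Suppose that $d_1<1$. Let $\mathcal L$ consist of the $k/r$ heaviest marked rooted trees for each root mark, with ties broken arbitrarily. There are real symmetric matrices $B^{(1)},\dots,B^{(L)}$ for which $\{v_T:T\in\mathcal L\}$ is a basis of $\mathcal S_k$.*

*Proof.* We first construct a basis that respects products of trees, and then correct it so that it comes from self-adjoint operators.

The list $\mathcal L$ contains every marked rooted tree of weight greater than $\kappa_r$, and all its members have weight at least $\kappa_r$. Branches and proper factors of a tree are strictly heavier than the tree. Hence those of a listed tree are also listed. Let $E_c$ be the subspace of $\mathcal S_k$ supported on $J_c$, which has dimension $k/r$.

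*Step 1: a basis of monomials.* By unique factorization, the listed trees with root mark $c$ are $k/r$ distinct monomials in the planted trees. Distinct monomials are linearly independent functions of real variables. There are therefore $k/r$ points at which their evaluation matrix is invertible.

Assign one such point to each bin of $J_c$. This defines functions $y_T\in E_c$ that form a basis of $E_c$ and satisfy $y_{ST}=y_Sy_T$ whenever $ST$ is listed. The one-vertex tree receives $\mathbb 1_{J_c}$.

*Step 2: triangular corrections.* Let $Y(T)$ be the span of the $y_S$ for which $S$ has the same root mark as $T$ and $d_S>d_T$. Process $\mathcal L$ in order of non-increasing weight. We construct functions

$$w_T\in y_T+Y(T). \tag{C.1}$$

By triangularity, the functions constructed up to any stage are linearly independent. For a one-vertex tree, put $w_T=y_T$.

Suppose that $T=P_1\cdots P_j$ has $j\ge2$ planted factors. Put $w_T=\prod_iw_{P_i}$. Expanding by (C.1) gives $y_T$ plus multiples of functions $y_{S_1\cdots S_j}$. In each of these, $d_{S_i}\ge d_{P_i}$ for all $i$, with at least one strict inequality. These functions lie in $Y(T)$, so (C.1) holds.

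Suppose instead that $T=[S]_{\ell,c}$, where $S$ has root mark $c'$. Consider all $S'$ with root mark $c$ for which $[S']_{\ell,c'}$ has already been processed. For each of them, we require

$$\langle w_{[S]_{\ell,c}},w_{S'}\rangle=\langle w_S,w_{[S']_{\ell,c'}}\rangle. \tag{C.2}$$

Each such $S'$ satisfies $d_{S'}>d_{[S']_{\ell,c'}}\ge d_T$. The functions $w_{S'}$ are thus already defined, lie in $Y(T)$, and are linearly independent. Their Gram matrix is invertible, so adding a suitable linear combination of them to $y_T$ solves all the equations (C.2). This defines $w_T$ and preserves (C.1).

*Step 3: the operators.* The functions $w_T$ now form a basis of $\mathcal S_k$. For each $\ell$, define a bilinear form on this basis. If $S$ has root mark $c'$ and $S'$ has root mark $c$, put

$$\beta_\ell(w_S,w_{S'})=\begin{cases}\langle w_{[S]_{\ell,c}},w_{S'}\rangle&\text{if }[S]_{\ell,c}\in\mathcal L,\\ \langle w_S,w_{[S']_{\ell,c'}}\rangle&\text{if }[S']_{\ell,c'}\in\mathcal L,\\ 0&\text{if neither is listed.}\end{cases}$$

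When both of the first two cases apply, they agree by (C.2), or trivially if $S=S'$. The form is therefore well defined and symmetric. Hence $\beta_\ell(v,v')=\langle\mathcal K_\ell v,v'\rangle$ for an operator whose kernel has a real symmetric height matrix $B^{(\ell)}$.

If $[S]_{\ell,c}$ is listed, then $\mathbb 1_{J_c}\mathcal K_\ell w_S$ and $w_{[S]_{\ell,c}}$ both lie in $E_c$. They have the same inner products with a basis of $E_c$, so they are equal. The functions $w_T$ thus satisfy the recursion (A.1). By induction on $|T|$, we conclude that $v_T=w_T$ for all $T\in\mathcal L$. ∎
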